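# Minimaxity of the Grouped Horseshoe Estimator for Groups of Size Sixteen or More

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the fully Bayesian grouped horseshoe estimator of a Normal mean vector with known error variance. The global scale has a Half-Cauchy prior whose scale is at least the noise level. If every group has at least 16 members then, for any number of groups, the estimator has smaller risk than least squares at every parameter value. It is therefore admissible and exactly minimax, and its predictive density is minimax at every sample size. The same estimator satisfies a finite-sample oracle inequality for group-sparse means. In contrast, one group with three or fewer members destroys minimaxity. When the global scale is instead fixed and sufficiently large, minimaxity holds if and only if every group has at least five members.

## 1 Introduction

The grouped horseshoe prior of Xu *et al.* (2016) gives each group of coefficients its own Half-Cauchy scale and links the groups through a global Half-Cauchy scale. He & Wand (2024) isolated the underlying Grouped Horseshoe distribution and examined which properties of the horseshoe prior (Carvalho *et al.*, 2010) survive grouping. In this article we show that grouping can also supply a guarantee that the ordinary horseshoe lacks: smaller risk than least squares, whatever the true coefficients.

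Most optimality theory for horseshoe priors is asymptotic and assumes sparsity. Examples are van der Pas *et al.* (2014, 2017) and, for groups, Paul *et al.* (2023). Such results do not protect a user whose sparsity assumption is wrong. The relevant guarantee is exact minimaxity over the whole parameter space. Simulations in Coulson & Wells (2026) indicate that the ordinary horseshoe does not have it.

The theory of proper Bayes minimax estimation (e.g. Strawderman, 1971; Fourdrinier *et al.*, 1998, 2025) is mainly concerned with spherically symmetric priors. These shrink all coordinates by a common factor and cannot exploit sparsity. The closest earlier result is of this type. Following numerical work by Polson & Scott (2012), Maruyama & Matsuda (2024) proved minimaxity for a single group of size at least seven, with the global scale fixed at one.

Beyond spherical symmetry, the block-wise Stein prior is minimax but improper, and its estimator is inadmissible (Brown & Zhao, 2009). The minimax thresholding rules of Zhou & Hwang (2005) are not posterior means. Bhagwat *et al.* (2026) construct proper Bayes minimax estimators that shrink towards finitely many points, by flattening the prior according to the distances between those points.

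We treat the unmodified grouped horseshoe hierarchy, with known error variance and arbitrarily many groups of possibly unequal sizes. Our main result is that group sizes of at least 16 ensure minimaxity. We know of no earlier exact minimaxity result for a standard global-local prior with several local scales and an estimated global scale.

Section 2 contains this result, together with a necessary condition on the group sizes and the exact size threshold for a large fixed global scale. Section 3 deals with prediction and adaptation to sparsity. Section 4 states what remains open. All derivations are in the supplement.

### 1.1 Notation

The indicator of a proposition $\mathcal P$ is $I(\mathcal P)$. The Euclidean norm is $\Vert\cdot\Vert$ and the Laplacian is $\Delta$. Density functions are denoted by $\mathfrak p$. Expectation over the data, with the parameter $\boldsymbol\theta$ held fixed, is denoted by $E_{\boldsymbol\theta}$.

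## 2 Minimaxity

Consider $G\ge1$ groups of sizes $d_1,\ldots,d_G$ and put $D\equiv d_1+\cdots+d_G$. Given $\tau$, the groups are independent with

$$\boldsymbol y_g|\boldsymbol\theta_g\sim N(\boldsymbol\theta_g,\boldsymbol I_{d_g}),\qquad \boldsymbol\theta_g|\lambda_g,\tau\sim N(\boldsymbol 0,\tau^2\lambda_g^2\boldsymbol I_{d_g}),\qquad \mathfrak p(\lambda_g)=\frac{2I(\lambda_g>0)}{\pi(1+\lambda_g^2)}.\tag{1}$$

Thus $\boldsymbol\theta_g/\tau$ has the Grouped Horseshoe distribution. The global scale has the prior

$$\mathfrak p(\tau)=\frac{2A\,I(\tau>0)}{\pi(A^2+\tau^2)},\qquad A\ge1,\tag{2}$$

with $A=1$ being the usual default. Let $\boldsymbol y$ and $\boldsymbol\theta$ be the stacked $D\times1$ vectors. The *grouped horseshoe estimator* and its risk are

$$\widehat{\boldsymbol\theta}\equiv E(\boldsymbol\theta|\boldsymbol y)\quad\text{and}\quad R(\boldsymbol\theta)\equiv E_{\boldsymbol\theta}\Vert\widehat{\boldsymbol\theta}-\boldsymbol\theta\Vert^2 .$$

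The least squares estimator $\boldsymbol y$ has constant risk $D$, which is the minimax value.

Model (1) also covers regression with known variance $\sigma^2$, mutually orthogonal full-rank design blocks $\boldsymbol X_g$ and prior covariance matrices $\sigma^2\tau^2\lambda_g^2(\boldsymbol X_g^T\boldsymbol X_g)^{-1}$. The loss is then the squared error of the fitted values divided by $\sigma^2$.

### 2.1 Large Groups

**Result 1.** *Consider model (1)–(2) with any $G\ge1$, and suppose that $d_g\ge16$ for all $g$. Then $\Delta\sqrt{\mathfrak p(\boldsymbol y)}<0$ for all $\boldsymbol y\in\mathbb R^D$. Consequently*

$$R(\boldsymbol\theta)<D\quad\text{for all }\boldsymbol\theta\in\mathbb R^D,$$

*and $\widehat{\boldsymbol\theta}$ is admissible and minimax.*

The derivation is in Section S.1. The result cannot be obtained one value of $\tau$ at a time. For fixed $\tau$ the risk tends to $\Vert\boldsymbol\theta\Vert^2$ as $\tau\to0$, and sparse data favour small values of $\tau$. Moreover, mixing does not preserve superharmonicity of a square root.

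Instead we show that a group which is over-shrunk at a small value of $\tau$ pulls the likelihood towards larger values. An integration by parts in $\tau$ then charges its excess risk to the groups that pull the other way.

### 2.2 Small Groups

Some lower bound on the group sizes is necessary, as is shown in Section S.2.

**Result 2.** *Consider model (1) with any $G\ge1$ and any probability distribution for $\tau$ on $(0,\infty)$. If $d_g\le3$ for some $g$ then $\sup_{\boldsymbol\theta}R(\boldsymbol\theta)>D$.*

No number of large groups can compensate for one small group. The ordinary horseshoe is the special case $d_1=\cdots=d_G=1$.

### 2.3 Global Scale Bounded Below

If small values of $\tau$ are excluded then the size requirement drops to five.

**Result 3.** *There is an absolute constant $\tau_0$ such that the following hold in model (1) for every $G\ge1$.*

*(a) If the prior of $\tau$ is a probability distribution on $[\tau_0,\infty)$ and $d_g\ge5$ for all $g$, then the conclusions of Result 1 hold.*

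*(b) If $\tau\ge\tau_0$ is fixed, then $\widehat{\boldsymbol\theta}$ is minimax if and only if $d_g\ge5$ for all $g$.*

Section S.3 contains the derivation, which does not give a numerical value for $\tau_0$. With $n$ replicates of variance $\sigma^2$, a fixed scale $\tau$ becomes $\tau\sqrt n/\sigma$ in the units of (1). Part (b) therefore applies to any fixed Grouped Horseshoe prior once $n$ is large enough.

## 3 Further Statistical Properties

### 3.1 Kullback–Leibler Risk

**Result 4.** *Let $\boldsymbol x_1,\boldsymbol x_2,\ldots$ be independent $N(\boldsymbol\theta,\sigma^2\boldsymbol I_D)$ vectors with $\sigma$ known. Give $\boldsymbol\theta$ the prior in (1), with $\tau$ Half-Cauchy of scale $A\ge\sigma$, and suppose that $d_g\ge16$ for all $g$. Then, for all $n\ge1$ and $\boldsymbol\theta\in\mathbb R^D$,*

$$E_{\boldsymbol\theta}\left\{\log\frac{\mathfrak p(\boldsymbol x_{n+1}|\boldsymbol\theta)}{\mathfrak p(\boldsymbol x_{n+1}|\boldsymbol x_1,\ldots,\boldsymbol x_n)}\right\}<\frac D2\log\left(1+\frac1n\right).$$

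The right-hand side is the minimax value (Liang & Barron, 2004). Section S.4 deduces Result 4 from Result 1 and an identity of George *et al.* (2006).

Summation shows that the Cesàro-average risk of predicting $\boldsymbol x_2,\ldots,\boldsymbol x_{n+1}$ is below $D\log(n+1)/(2n)$. Result 4 of He & Wand (2024) has the same leading term for one group and a fixed non-zero parameter. The present bound conditions on the first observation, is uniform in $\boldsymbol\theta$ and has no remainder term.

### 3.2 Adaptation to Group Sparsity

The improvement over least squares can be very large.

**Result 5.** *Consider model (1)–(2) with $d_g\ge2$ for all $g$. For all $\boldsymbol\theta\in\mathbb R^D$,*

$$R(\boldsymbol\theta)\le1+\sum_{g=1}^G\min\left[\Vert\boldsymbol\theta_g\Vert^2,\ \left\{\sqrt{d_g+1}+\sqrt{2\log(4d_gD)}\right\}^2\right].$$

This is derived in Section S.5. It resembles the oracle inequalities for block thresholding (Cai, 1999).

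In particular, $R(\boldsymbol 0)\le1$ regardless of the dimension. If all groups have size $d$ and $s\ge1$ of them are non-zero, then the risk is $O\{s(d+\log G)\}$. When $s\le G^{1-\varepsilon}$ for a fixed $\varepsilon>0$, this matches the minimax order $s\{d+\log(G/s)\}$ (Lounici *et al.*, 2011). For $d\ge16$, one untuned estimator therefore has this adaptivity together with admissibility and exact minimaxity.

## 4 Conclusions

With known variance and groups of size at least 16, the default grouped horseshoe exploits sparsity when it is present and still improves on least squares when it is absent. With a group of size at most three, it is worse than least squares for some parameter values.

We have not determined the smallest number that can replace 16 in Result 1. Result 2 shows that it is at least four, and our bounds are not tight. Unknown error variance and non-orthogonal groups are also not covered.

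## References

Bhagwat, P., Strawderman, W.E. & George, E.I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Brown, L.D. & Zhao, L.H. (2009). Estimators for Gaussian models having a block-wise structure. *Statistica Sinica*, **19**, 885–903.

Cai, T.T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Annals of Statistics*, **27**, 898–924.

Carvalho, C.M., Polson, N.G. & Scott, J.G. (2010). The horseshoe estimator for sparse signals. *Biometrika*, **97**, 465–480.

Coulson, D.A. & Wells, M.T. (2026). Minimaxity and admissibility of Bayesian neural networks. arXiv:2604.04673.

Fourdrinier, D., Strawderman, W.E. & Wells, M.T. (1998). On the construction of Bayes minimax estimators. *Annals of Statistics*, **26**, 660–671.

Fourdrinier, D., Strawderman, W.E. & Wells, M.T. (2025). Constructing Bayes minimax estimators through integral transformations. arXiv:2505.07649.

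George, E.I., Liang, F. & Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Annals of Statistics*, **34**, 78–91.

He, V.X. & Wand, M.P. (2024). The Grouped Horseshoe distribution and its statistical properties. arXiv:2407.11423.

Liang, F. & Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Transactions on Information Theory*, **50**, 2708–2726.

Lounici, K., Pontil, M., van de Geer, S. & Tsybakov, A.B. (2011). Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, **39**, 2164–2204.

Maruyama, Y. & Matsuda, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

Paul, S., Ghosh, P. & Chakrabarti, A. (2023). Consistent group selection using global-local shrinkage priors in high dimensions. arXiv:2302.04715.

Polson, N.G. & Scott, J.G. (2012). On the half-Cauchy prior for a global scale parameter. *Bayesian Analysis*, **7**, 887–902.

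Strawderman, W.E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Annals of Mathematical Statistics*, **42**, 385–388.

van der Pas, S.L., Kleijn, B.J.K. & van der Vaart, A.W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. *Electronic Journal of Statistics*, **8**, 2585–2618.

van der Pas, S., Szabó, B. & van der Vaart, A. (2017). Adaptive posterior contraction rates for the horseshoe. *Electronic Journal of Statistics*, **11**, 3196–3225.

Xu, Z., Schmidt, D.F., Makalic, E., Qian, G. & Hopper, J.L. (2016). Bayesian grouped horseshoe regression with application to additive models. In *AI 2016: Advances in Artificial Intelligence*, pp. 229–240. Cham: Springer.

Zhou, H.H. & Hwang, J.T.G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Annals of Statistics*, **33**, 101–125.

---

# Supplement

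We often use the following monotone likelihood ratio (MLR) property: multiplying a density by an increasing function, and renormalizing, increases the mean of every increasing function. The numerical constants below are values, maxima or integrals of explicit functions of one variable.

## S.1 Derivation of Result 1

### S.1.1 Identities for a Single Group

Drop the group subscript and put

$$b\equiv d/2,\qquad w\equiv\Vert\boldsymbol y\Vert^2/2,\qquad \zeta\equiv\tau\lambda,\qquad \kappa\equiv1/(1+\zeta^2),\qquad L\equiv\kappa^be^{-w\kappa}.$$

Then $L$ is proportional to $\mathfrak p(\boldsymbol y|\zeta)$, and $E(\boldsymbol\theta|\boldsymbol y,\zeta)=(1-\kappa)\boldsymbol y$. Prior expectation given $\tau$ is

$$\langle f\rangle_\tau\equiv\frac2\pi\int_0^\infty\frac{\tau f}{\tau^2+\zeta^2}\,d\zeta=\frac\tau\pi\int_0^1f\,\kappa^{-1/2}\omega_\tau(\kappa)\,d\kappa,\qquad \omega_\tau(\kappa)\equiv\frac{(1-\kappa)^{-1/2}}{1-(1-\tau^2)\kappa}.\tag{S.1}$$

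Define $m(\tau)\equiv\langle L\rangle_\tau$, $\ E_\tau(f)\equiv\langle fL\rangle_\tau/m(\tau)$ and $u(\tau)\equiv\tau m'(\tau)/m(\tau)$.

**Lemma 1.** *For all $d\ge1$, $w\ge0$ and $\tau>0$:*

*(a) $E_\tau(2w\kappa^2-d\kappa)=2wE_\tau(\kappa)-d-u(\tau)$.*

*(b) $m'(\tau)=\langle(2w\kappa-d)L\rangle_1-\tau\langle\kappa(2w\kappa-d)L\rangle_\tau$.*

*(c) $-u(\tau)\le\min\{1,\,2\tau\sqrt{b/\pi}\}$.*

*Proof.* Since $\tau$ is a scale parameter, $\tau m'(\tau)=\langle\zeta\,\partial L/\partial\zeta\rangle_\tau$. Also $\partial L/\partial\zeta=\zeta\kappa(2w\kappa-d)L$. Using $\zeta^2\kappa=1-\kappa$ gives (a). Using instead $\zeta^2/(\tau^2+\zeta^2)=1-\tau^2/(\tau^2+\zeta^2)$ gives (b).

Differentiating the prior density in (S.1) gives $u(\tau)=E_\tau\{(\zeta^2-\tau^2)/(\zeta^2+\tau^2)\}$. This exceeds $-1$ and, by MLR, increases with $w$. So for (c) we may take $w=0$.

Let $T\sim\text{Gamma}(b,1)$ and $\xi\sim N(0,1)$ be independent. Then $\kappa^b=E\cos(\zeta\sqrt{2T}\,\xi)$, and the Cauchy characteristic function gives $m(\tau)=E\exp(-\tau\sqrt{2T}\,|\xi|)$. This is log-convex in $\tau$, so

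$$-m'(\tau)/m(\tau)\le E(\sqrt{2T}\,|\xi|)\le2\sqrt{b/\pi}.\qquad\square$$

### S.1.2 Linearization of the Risk Estimate

We have $\widehat{\boldsymbol\theta}=\boldsymbol y+\nabla\log\mathfrak p(\boldsymbol y)$. The first two derivatives of $\log\mathfrak p(\boldsymbol y)$ grow at most polynomially, since $0<\kappa_g<1$. Hence the identity of Stein (1981) applies:

$$R(\boldsymbol\theta)=D+4E_{\boldsymbol\theta}\left\{\Delta\sqrt{\mathfrak p(\boldsymbol y)}\Big/\sqrt{\mathfrak p(\boldsymbol y)}\right\}.\tag{S.2}$$

Differentiation under the integral sign gives

$$2\Delta\sqrt{\mathfrak p(\boldsymbol y)}\Big/\sqrt{\mathfrak p(\boldsymbol y)}=\sum_{g=1}^G\left[E(2w_g\kappa_g^2-d_g\kappa_g|\boldsymbol y)-w_g\{E(\kappa_g|\boldsymbol y)\}^2\right].$$

Let $k_g$ be any number that may depend on $\boldsymbol y$ but not on $\tau$. Since $-x^2\le k_g^2-2k_gx$,

$$2\Delta\sqrt{\mathfrak p(\boldsymbol y)}\Big/\sqrt{\mathfrak p(\boldsymbol y)}\le E\Big\{\sum_{g=1}^Gh_g(\tau)\Big|\boldsymbol y\Big\},\qquad h(\tau)\equiv E_\tau(2w\kappa^2-d\kappa-2wk\kappa+wk^2).\tag{S.3}$$

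### S.1.3 Three Inequalities for a Single Group

Throughout this subsection $b\ge8$ and $Z\equiv w/b\ge7/4$. Put

$$z\equiv Z\kappa,\qquad F_b(z)\equiv(ze^{1-z})^b=(eZ)^bL,\qquad \psi(z)\equiv2z^2-5z+\tfrac94,$$

$$\eta\equiv\langle(2w\kappa-d)F_b\rangle_1,\qquad c(Z)\equiv\begin{cases}1.09,&7/4\le Z<2,\\1.55,&2\le Z<11/4,\\1.85,&Z\ge11/4.\end{cases}$$

By Lemma 1(b), $\eta$ is proportional to the slope of the group's likelihood at $\tau=0$. We first bound it from below.

**Lemma 2.** $\ \tfrac38\min(Z,2)\,\eta\ge\sqrt{8/b}\;c(Z)/Z^2$.

*Proof.* Let $M(w)\equiv e^w\langle L\rangle_1$ and $\Psi(w)\equiv e^w\langle(2w\kappa-d)L\rangle_1$, so that $\eta=\langle F_b\rangle_1\Psi(w)/M(w)$. We bound the two factors in turn.

Integration by parts gives

$$\Psi(w)=\frac{2e^w}\pi\int_0^\infty\frac1\zeta\frac{\partial L}{\partial\zeta}\,d\zeta=\frac2\pi\int_0^\infty\frac{\kappa^be^{w(1-\kappa)}-1}{\zeta^2}\,d\zeta ,$$

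and therefore $\Psi'=M$. Also $\Psi(0)=-dM(0)$ and $M(w)=M(0)\,{}_1F_1(\frac12,b+1,w)$. With $(x)_j$ denoting the rising factorial, it follows that

$$\frac{\Psi(w)}{dM(0)}=-1+\sum_{j=1}^\infty\frac{(\frac12)_{j-1}\,w^j}{2\,(b)_j\,j!}.$$

At $w=1.3b$ each term of the series is non-decreasing in $b$, and at $b=8$ the first five terms sum to more than $1.02$. Hence $\Psi>0$ on $[1.3b,\infty)$.

Next, $\Psi(x)/M(x)=2x\{1-M'(x)/M(x)\}-d$. So for $1.3b\le x\le w$ we have $M'(x)/M(x)\le1-b/x\le1-1/Z$. This gives $M(x)\ge M(w)e^{-(1-1/Z)(w-x)}$. Integrating $\Psi'=M$ over $[1.3b,w]$ yields

$$\frac{\Psi(w)}{M(w)}\ge\frac Z{Z-1}\left\{1-e^{-8(1-1/Z)(Z-1.3)}\right\}.\tag{S.4}$$

For the other factor let $N\equiv\int_0^Zz^{-1/2}F_b(z)\,dz$. The Stirling bound $\Gamma(b+\frac12)\ge\sqrt{2\pi}(b/e)^be^{-1/(24b)}$ gives

$$\sqrt{b/8}\int_0^\infty z^{-1/2}F_b(z)\,dz\ge0.8816.$$

By log-concavity of $F_b$, the integral over $(Z,\infty)$ is at most $\sqrt Z\,F_b(Z)/\{b(Z-1)\}$. The quantity $\sqrt{bZ}\,F_b(Z)$ decreases in both $b$ and $Z$ on our range. Evaluation at $b=8$ therefore gives

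$$\sqrt{b/8}\,N\ge0.8335\ \text{ for }Z\ge7/4,\qquad \sqrt{b/8}\,N\ge0.8664\ \text{ for }Z\ge2,$$

as well as $2\sqrt{bZ/8}\,F_b(Z)\le0.58$. Consequently

$$2b\int_0^Z(z-1)z^{-1/2}F_b(z)\,dz=N-2\sqrt Z\,F_b(Z)>0 .$$

The density $z^{-1/2}F_b/N$ on $(0,Z)$ thus has mean above one. By Jensen's inequality,

$$\langle F_b\rangle_1=\frac1\pi\int_0^Z\frac{z^{-1/2}F_b(z)}{\sqrt{Z-z}}\,dz\ge\frac N{\pi\sqrt{Z-1}}.$$

Combining this with (S.4),

$$\tfrac38\min(Z,2)\,Z^2\eta\sqrt{b/8}\ \ge\ \tfrac38\min(Z,2)\,\frac{Z^3}{(Z-1)^{3/2}}\,\frac{\sqrt{b/8}\,N}\pi\left\{1-e^{-8(1-1/Z)(Z-1.3)}\right\}.$$

The factor $Z^3/(Z-1)^{3/2}$ is always at least $8$, and is at least $8.98$ for $Z\ge11/4$. Bound the other factors at the left end of each of the three ranges of $Z$. The resulting lower bounds exceed $1.094$, $1.553$ and $1.855$. $\square$

For $0\le\alpha\le1$ define

$$Q_\alpha(z)\equiv\psi(z)+\tfrac3{16}\alpha z(z-1)+\tfrac3{32}(1+\tfrac12\alpha)=(1-\alpha)Q_0(z)+\alpha Q_1(z).$$

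Explicitly, $Q_0(z)=2(z-\frac58)(z-\frac{15}8)$ and $Q_1(z)=(140z^2-332z+153)/64$.

**Lemma 3.** *If $0<\tau\le1$ and $\alpha=4\tau(1-\tau)$ then*

$$b\,\langle Q_\alpha F_b\,I(z>1)\rangle_\tau\le(1-\tau)\sqrt{8/b}\;c(Z)/Z^2.$$

*Proof.* Write $c=c(Z)$ and let $z_*=1.7452\ldots$ be the larger root of $Q_1$. On $[1,\infty)$ we have $Q_\alpha\le Q_1$. There $Q_\alpha$ changes sign once, from negative to positive, at a point $z_\alpha\ge z_*$.

*Reduction to $b=8$.* Let $\ell(z)\equiv z-1-\log z$, so that $F_b=F_8e^{-(b-8)\ell}$. Since $\ell$ increases on $[1,\infty)$,

$$Q_\alpha F_b\le e^{-(b-8)\ell(z_\alpha)}Q_\alpha F_8\quad\text{for }z\ge1.$$

Also $\ell(z_\alpha)\ge\ell(z_*)>3/16$, so $e^{-(b-8)\ell(z_\alpha)}\le(8/b)^{3/2}$. The claimed bound is non-negative, so it suffices to prove it for $b=8$.

*The range $1<z<z_*$.* Evaluation of two integrals gives

$$-8\int_1^{z_*}z^{-1/2}Q_1F_8\,dz\approx1.979,\qquad \frac{\int_1^{z_*}z^{1/2}Q_1F_8\,dz}{\int_1^{z_*}z^{-1/2}Q_1F_8\,dz}\approx1.233 .$$

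We use only the lower bounds $1.97$ and $\bar z\equiv1.23$. Put

$$\nu\equiv\frac{\bar z}{Z-\bar z},\qquad \chi\equiv\frac1{1+\nu\tau^2},\qquad W\equiv\frac{Z^3}{\pi(Z-\bar z)^{3/2}} .$$

For $\tau\le1$ the function $\omega_\tau$ is convex and increasing, and $\omega_\tau(\bar z/Z)=\chi(1-\bar z/Z)^{-3/2}$. By (S.1) and Jensen's inequality,

$$8Z^2\langle Q_\alpha F_8\,I(1<z<z_*)\rangle_\tau\le-1.97\,\tau\chi W.\tag{S.5}$$

*The range $z_*\le z\le Z$.* The functions $8z^2Q_0F_8$ and $8z^2Q_1F_8$ are log-concave to the right of their larger roots. The first has its maximum, which is below $1.48$, at $z\approx2.22$, and its value at $z=2$ is below $0.95$. The second has maximum $2.308\ldots$ at $z\approx2.126$. Hence

$$8z^2Q_\alpha F_8\le c+\alpha(2.31-c)\quad\text{for }z_*\le z\le Z.\tag{S.6}$$

Put $\zeta_*\equiv\sqrt{Z/z_*-1}$, $\ P\equiv\frac2\pi\arctan\zeta_*$ and $X\equiv\frac2\pi(2\zeta_*+\frac13\zeta_*^3)$. Since $Z^2/z^2=1+\zeta^2(2+\zeta^2)$,

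$$\begin{aligned}Z^2\langle z^{-2}I(z\ge z_*)\rangle_\tau&=\frac2\pi\arctan\frac{\zeta_*}\tau+\frac{2\tau}\pi\int_0^{\zeta_*}\frac{\zeta^2(2+\zeta^2)}{\tau^2+\zeta^2}\,d\zeta\\&\le1-\tau+\tau P+\tau\chi X.\end{aligned}\tag{S.7}$$

Here we used convexity of $\arctan(\zeta_*/\tau)$ in $\tau$ for the first term, and $\zeta_*^2\le1/\nu$ for the second.

*Combination.* From (S.5)–(S.7),

$$8Z^2\langle Q_\alpha F_8\,I(z>1)\rangle_\tau\le(1-\tau)c+\tau\chi S,$$

where

$$S\equiv\{4(2.31-c)(1-\tau)^2+2.31P\}(1+\nu\tau^2)+2.31X-1.97W .$$

It remains to show that $S\le0$. Since $\nu<4$ we have $(1-\tau)(1+\nu\tau^2)\le1$. Also

$$P\nu\le\frac{2\zeta_*\bar z}{\pi(z_*-\bar z+z_*\zeta_*^2)}\le\frac{\bar z}{\pi\sqrt{z_*(z_*-\bar z)}}<0.42,$$

so $2.31P\nu\le4(2.31-c)$. With $V\equiv\frac2\pi(3\zeta_*+\frac13\zeta_*^3)\ge P+X$, we obtain

$$S\le4(2.31-c)+2.31V-1.97W,$$

which is free of $\tau$. Now $V$ increases with $Z$, and $W\ge8\bar z^{3/2}/\pi>3.47$.

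- If $Z<2$ then $V\le0.75$, so $S\le4.88+1.74-6.83<0$.
- If $2\le Z<11/4$ then $V\le1.55$, so $S\le3.04+3.59-6.83<0$.

Finally let $Z\ge11/4$. The weighted arithmetic–geometric mean inequality gives $(Z-z_*)^{1/2}(Z-\bar z)^{3/2}\le(Z-1.35)^2$. With $x\equiv1.35/Z\in(0,1)$,

$$\frac VW=\frac{2(8+Z/z_*)(Z-z_*)^{1/2}(Z-\bar z)^{3/2}}{3\sqrt{z_*}\,Z^3}\le0.505\,(5.93x+0.574)(1-x)^2\le0.59 .$$

Thus $S\le1.84-0.6W<0$. $\square$

**Lemma 4.** *For all $\tau>0$, $\ \langle(\psi+\frac9{64})F_b\,I(z\le1)\rangle_\tau<0$.*

*Proof.* By (S.1), the relevant weight on $0<z<1$ is $z^{b-3/2}e^{-bz}$ times the increasing function $z\,\omega_\tau(z/Z)$. Since $\psi$ decreases on $(0,1)$, MLR allows us to drop the latter factor.

So let $z$ have density proportional to $z^{b-3/2}e^{-bz}$ on $(0,1)$, and put $x\equiv1-z$. Integrating the derivative of $z^{b-1/2}(1-z)e^{-bz}$ over $(0,1)$ gives $bE(x^2)=1-\frac12E(x)$. Hence $E(x^2)\le1/8$. As $\psi=2x^2+x-\frac34$,

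$$E(\psi)+\tfrac9{64}\le\tfrac14+\tfrac1{\sqrt8}-\tfrac34+\tfrac9{64}<0.\qquad\square$$

### S.1.4 Balancing the Groups

Fix $\boldsymbol y$ and put $Z_g\equiv\Vert\boldsymbol y_g\Vert^2/d_g$. Call group $g$ *weak* if $Z_g<7/4$ and *strong* otherwise. In (S.3) take $k_g=1$ for weak groups and $k_g=3/(2Z_g)$ for strong groups.

Let $g_*$ be a strong group with the smallest $Z_g$, and put

$$\phi\equiv\frac3{4\max(Z_{g_*},2)}\le\frac38 .$$

If there is no strong group, put $\phi\equiv0$. Define

$$f(\tau)\equiv\phi\,\frac{1-\tau}\tau\,I(\tau\le1),\qquad r(\tau)\equiv\phi\{1+2\tau(1-\tau)\}I(\tau\le1).$$

The posterior density of $\tau$ is proportional to $\mathcal L(\tau)\mathfrak p(\tau)$, where $\mathcal L\equiv\prod_gm_g$. Moreover $\sum_gu_g=\tau\mathcal L'/\mathcal L$. Since $A\ge1$, we have $-\mathfrak p'(\tau)\le2\tau\mathfrak p(\tau)$. Integrating by parts and discarding the negative boundary term at zero gives

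$$\int_0^1(1-\tau)\mathcal L'(\tau)\mathfrak p(\tau)\,d\tau\le\int_0^1\{1+2\tau(1-\tau)\}\mathcal L(\tau)\mathfrak p(\tau)\,d\tau.$$

That is, $E(f\sum_gu_g|\boldsymbol y)\le E(r|\boldsymbol y)$. In view of (S.3), it suffices to show that

$$J_g(\tau)\equiv h_g(\tau)-f(\tau)u_g(\tau)+I(g=g_*)\,r(\tau)<0\quad\text{for all }g\text{ and }\tau>0.$$

*Weak groups.* Lemma 1(a) gives $J=w-d-(1+f)u$, and $w-d<-b/4$. For $\tau\le1$, Lemma 1(c) gives

$$-(1+f)u\le1-\phi+2\phi\sqrt{b/\pi}\le\tfrac58+\tfrac34\sqrt{b/\pi}\le b/4,$$

because $b\ge8$. For $\tau>1$ we have $f=0$ and $-u\le1\le b/4$. So $J<0$ in both cases.

*Strong groups with $\tau\le1$.* Here $h=(b/Z)E_\tau(\psi)$. Lemma 1(b) gives

$$Z\langle F_b\rangle_\tau\,J=b\left\langle\left\{\psi+2\phi\tau(1-\tau)z(z-1)+I(g=g_*)\frac{Zr}b\right\}F_b\right\rangle_\tau-(1-\tau)\phi Z\eta .$$

Put $\alpha=4\tau(1-\tau)$. We have $\phi\le3/8$, $\ \phi Z_{g_*}\le3/4$ and $b\ge8$. The expression in braces is therefore at most $Q_\alpha(z)$ for $z>1$, and at most $\psi(z)+9/64$ for $z\le1$. The choice of $g_*$ also ensures that $\phi Z\ge\frac38\min(Z,2)$ for every strong group. Lemmas 2–4 now give

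$$Z\langle F_b\rangle_\tau\,J<(1-\tau)\left\{\sqrt{8/b}\;c(Z)/Z^2-\tfrac38\min(Z,2)\,\eta\right\}\le0.$$

*Strong groups with $\tau>1$.* Here $J=(b/Z)E_\tau(\psi)$. Since $\psi\le Q_0$, Lemma 3 at $\tau=1$ gives $\langle\psi F_bI(z>1)\rangle_1\le0$. On $z>1$ the function $\psi$ changes sign at most once, from negative to positive, while $\omega_\tau/\omega_1$ is positive and decreasing. Hence $\langle\psi F_bI(z>1)\rangle_\tau\le0$. Adding Lemma 4 gives $J<0$.

We have shown that $\Delta\sqrt{\mathfrak p(\boldsymbol y)}<0$, and (S.2) gives $R(\boldsymbol\theta)<D$. Finally, $\widehat{\boldsymbol\theta}$ is the unique Bayes rule for a proper prior and has finite Bayes risk, so it is admissible.

## S.2 Derivation of Result 2

Suppose that $d\equiv d_1\le3$ and that $R\le D$ everywhere. Write $\widehat{\boldsymbol\theta}_1=(1-\rho_1)\boldsymbol y_1$, where $\rho_1\equiv E(\kappa_1|\boldsymbol y)$. We derive a contradiction.

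### S.2.1 The $d=1$ Case

Let $\boldsymbol\theta\sim N(\boldsymbol0,v\boldsymbol I_D)$. The Bayes rule for this prior is $v\boldsymbol y/(1+v)$, with Bayes risk $Dv/(1+v)$. Hence, for $\boldsymbol y\sim N\{\boldsymbol0,(1+v)\boldsymbol I_D\}$,

$$E\left[\{\rho_1-1/(1+v)\}^2y_1^2\right]\le D/(1+v).\tag{S.8}$$

Let $C_1,C_2,\ldots$ denote positive constants free of $\boldsymbol y$, $\tau$ and $v$. For $|y_1|\le2$, direct integration in (S.1) gives $E_\tau(\kappa_1)\ge C_1/\log(e+\tau)$.

We also have $m_1(\tau)\le\langle\zeta^{-1/2}\rangle_\tau=\sqrt{2/\tau}$, and $m_g\le1$ for the other groups. Restrict $\tau$ to a compact interval of positive prior probability, and each $\zeta_g/(1+\Vert\boldsymbol y\Vert)$ to $[1,2]$. This shows that $\mathfrak p(\boldsymbol y)\ge C_2(1+\Vert\boldsymbol y\Vert)^{-2D}$. Therefore $\tau\le C_3(1+\Vert\boldsymbol y\Vert)^{4D}$ with posterior probability at least $\frac12$, and so

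$$\rho_1\ge C_4/\log(e+\Vert\boldsymbol y\Vert)\quad\text{for }|y_1|\le2.$$

For large $v$, the event $\{1\le y_1\le2,\ \Vert\boldsymbol y\Vert\le v\}$ then contributes at least $C_5v^{-1/2}/(\log v)^2$ to the left-hand side of (S.8). This is a contradiction.

### S.2.2 A Necessary Condition for a Single Group

Let $\boldsymbol y\sim N(\boldsymbol\theta,\boldsymbol I_d)$ with $d\ge2$, and consider the estimator $\{1-\rho(w)\}\boldsymbol y$ with $0\le\rho\le1$. Put $\varrho\equiv\Vert\boldsymbol\theta\Vert$. The Poisson representation used by James & Stein (1961) states that

$$a(\varrho)\equiv E_{\boldsymbol\theta}\{\rho(w)\boldsymbol\theta^T\boldsymbol y\}=E\{2K\rho(w)\},\tag{S.9}$$

where $K\sim\text{Poisson}(\varrho^2/2)$ and $w|K\sim\text{Gamma}(K+b,1)$.

The bias is $\boldsymbol\beta=-a(\varrho)\boldsymbol\theta/\varrho^2$. We argue as in Hodges & Lehmann (1951). By the information inequality, the risk is at least $d+\Vert\boldsymbol\beta\Vert^2+2\,\text{div}\,\boldsymbol\beta$. Minimaxity thus requires

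$$2\varrho\,a'\ge a\{a-2(d-2)\}.$$

If $a>2(d-2)$ at some point, this inequality forces $a$ to become infinite at a finite $\varrho$. That is impossible, since $a\le\varrho^2$. So minimaxity implies

$$a(\varrho)\le2(d-2)\quad\text{for all }\varrho>0.\tag{S.10}$$

### S.2.3 The $d=2$ and $d=3$ Cases

Let $\rho_\infty(w)$ be the posterior mean of $\kappa$ under a flat prior on $\zeta$. This posterior density is proportional to $\kappa^{b-3/2}(1-\kappa)^{-1/2}e^{-w\kappa}$.

Given the data from the other groups, the prior density of $\zeta_1$ is a mixture of Half-Cauchy densities and so is decreasing. By MLR, $\rho_1\ge\rho_\infty(w_1)$ and $\rho_1$ decreases in $w_1$.

Fix $\boldsymbol\theta_1$ and give the other $D-d$ coordinates independent $N(0,v)$ distributions. Their average risk is at least $(D-d)v/(1+v)$. Let $\rho^{(v)}(w_1)$ be the average of $\rho_1$ over the other groups' data. By Jensen's inequality, $(1-\rho^{(v)})\boldsymbol y_1$ has risk at most $d+(D-d)/(1+v)$ for every $\boldsymbol\theta_1$.

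By Helly's theorem, $\rho^{(v)}$ converges pointwise along a sequence $v\to\infty$. The limit $\rho\ge\rho_\infty$ defines a minimax estimator, so it must satisfy (S.10).

For $d=2$ this is impossible, because $\rho_\infty>0$. For $d=3$, Watson's lemma gives

$$\rho_\infty(w)=w^{-1}+\tfrac12w^{-2}+\tfrac54w^{-3}+O(w^{-4}).$$

Hence $\rho(w)\ge w^{-1}+\frac12w^{-2}$ outside a bounded interval. In (S.9), for $K\ge1$,

$$E\{2K(w^{-1}+\tfrac12w^{-2})|K\}=2K^2/(K^2-\tfrac14).$$

The contribution of the bounded interval is exponentially small in $K$. So there is a $K_0$ such that $E\{2K\rho(w)|K\}\ge2+1/(3K^2)$ for all $K\ge K_0$. The probability that $K<K_0$ is exponentially small in $\varrho^2$. Thus $a(\varrho)>2$ for large $\varrho$, contradicting (S.10).

## S.3 Derivation of Result 3

For part (a), by (S.3) it suffices to choose $k=k(d,w)$ so that $h(\tau)<0$ for all $\tau\ge\tau_0$. For $d\ge16$, Section S.1.4 does this for all $\tau>1$. Only finitely many sizes remain, so we may fix $5\le d\le15$ and let $\tau_0$ depend on $d$. We write $\tau=\infty$ for the flat prior on $\zeta$.

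### S.3.1 Large $w$

Take $k=(d+1)/(2w)$. Then

$$wh(\tau)=E_\tau\{q(w\kappa)\},\qquad q(x)\equiv2x^2-(2d+1)x+\tfrac14(d+1)^2 .$$

By Watson's lemma, as $w\to\infty$,

$$wh(\infty)\to\tfrac14(1+4d-d^2)<0\quad\text{and}\quad wh(\sqrt2)\to\tfrac14(d+1)(5-d)\le0 .$$

For $d=5$ the expansion $\omega_{\sqrt2}(\kappa)=1-\kappa/2+O(\kappa^2)$ gives $wh(\sqrt2)=-15/(2w)+O(w^{-2})$. So $h(\sqrt2)$ and $h(\infty)$ are both negative for all $w$ above some $w_d$. We take $w_d$ larger than both roots of $q$.

For such $w$, regard $q$ as a function of $s\equiv2+\zeta^2$. It is negative between two points and positive outside them. For $\tau^2\ge2$ the function $s/(\tau^2-2+s)$ is non-negative, non-decreasing and concave on $s>0$. Its secant through those two points is therefore $a_0+a_1s$ with $a_0,a_1\ge0$, not both zero. Comparing signs gives

$$\frac q{\tau^2+\zeta^2}\le\frac{a_0\,q}{2+\zeta^2}+a_1q .$$

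Multiplying by $L$ and integrating over $\zeta$ shows that $h(\tau)<0$ for all $\tau\ge\sqrt2$.

### S.3.2 Bounded $w$

For $w\le w_d$ take $k=\rho_\infty(w)$, and put $\gamma(w)\equiv1-\rho_\infty(w)$. As $\tau\to\infty$ we have $u(\tau)\to-1$. By Lemma 1(a) and dominated convergence,

$$h(\tau)\to H(w)\equiv w\{1-\gamma(w)^2\}-d+1\quad\text{uniformly on }[0,w_d].$$

It remains to show that $H<0$.

*The $d\ge6$ case.* The flat prior corresponds to parameters $(-\frac12,\frac12)$ in the family (1.5) of Maruyama & Matsuda (2024). Their inequalities (3.7), (3.8) and (3.11) give

$$H(w)\le-\rho_\infty(w)(3d-17)/10,$$

provided that the explicit function in their equation (3.1) is non-negative at $(\frac12,\frac12(d-1))$. Its value at $d=6$ is $0.0077\ldots$, and their Lemma 4.1 extends non-negativity to all larger $d$. Hence $H<0$.

*The $d=5$ case.* The derivative $\gamma'$ is the posterior variance of $\kappa$, so it is positive. Lemma 1(a), with $u=-1$, gives $2w\gamma'=2w\gamma(1-\gamma)-5\gamma+1$. At any zero of $H$ it follows that

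$$H'=(1-\gamma)(1+\gamma-4\gamma^2)/(1+\gamma).$$

Let $w^*$ solve $\gamma(w^*)=(1+\sqrt{17})/8=0.6403\ldots$. Every zero of $H$ before $w^*$ is an upcrossing, and every zero after $w^*$ is a downcrossing. So $H<0$ everywhere if $H(w^*)<0$.

Now $\gamma$ is the logarithmic derivative of ${}_1F_1(\frac12,\frac52,w)$, and the power series gives $\gamma(6.5)=0.646\ldots$. Thus $w^*<6.5$ and $H(w^*)<6.5\times0.59-4<0$. This proves (a).

### S.3.3 Necessity

With $\tau$ fixed, the risk is a sum of single-group risks, each having supremum at least $d_g$. Minimaxity therefore requires minimaxity within each group. Result 2 excludes $d_g\le3$.

For $d_g=4$, the score function asymptotics in Result 3 of He & Wand (2024) state that $2w\rho(w)\to d_g+1=5$ as $w\to\infty$. By (S.9), $a(\varrho)\to5$, which violates (S.10). This proves (b).

## S.4 Derivation of Result 4

Let $\mathfrak p_v$ be the marginal density of an observation $\boldsymbol x\sim N(\boldsymbol\theta,v\boldsymbol I_D)$ under the prior. By sufficiency of the sample mean and the risk identity of George *et al.* (2006), the left-hand side in Result 4 equals

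$$\frac D2\log\left(1+\frac1n\right)+2\int_{\sigma^2/(n+1)}^{\sigma^2/n}E_{\boldsymbol\theta}\left\{\Delta\sqrt{\mathfrak p_v(\boldsymbol x)}\Big/\sqrt{\mathfrak p_v(\boldsymbol x)}\right\}dv .$$

For each $v$ in this range, $\boldsymbol x/\sqrt v$ follows model (1)–(2) with Half-Cauchy scale $A/\sqrt v\ge1$. By Result 1 the integrand is negative.

## S.5 Derivation of Result 5

### S.5.1 An Exact Risk Formula

Let $\rho_g\equiv E(\kappa_g|\boldsymbol y)$. Stein's lemma and then Lemma 1(a) give

$$E_{\boldsymbol\theta}\{\widehat{\boldsymbol\theta}{}^T(\widehat{\boldsymbol\theta}-\boldsymbol\theta)\}=E_{\boldsymbol\theta}\left\{D+\frac{\boldsymbol y^T\nabla\mathfrak p(\boldsymbol y)+\Delta\mathfrak p(\boldsymbol y)}{\mathfrak p(\boldsymbol y)}\right\}=-E_{\boldsymbol\theta}\,E\Big\{\sum_gu_g(\tau)\Big|\boldsymbol y\Big\}.$$

Integration by parts in $\tau$ shows that $-E(\sum_gu_g|\boldsymbol y)=E\{(A^2-\tau^2)/(A^2+\tau^2)|\boldsymbol y\}$. Adding $E_{\boldsymbol\theta}\{\boldsymbol\theta^T(\boldsymbol\theta-\widehat{\boldsymbol\theta})\}$ to both sides,

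$$R(\boldsymbol\theta)=E_{\boldsymbol\theta}\,E\left(\frac{A^2-\tau^2}{A^2+\tau^2}\Big|\boldsymbol y\right)+\sum_{g=1}^GE_{\boldsymbol\theta}(\rho_g\boldsymbol\theta_g^T\boldsymbol y_g).$$

The first term is at most one. In the $g$th summand, condition on the other groups' data, so that $\rho_g=\rho(w_g)$, and apply (S.9). We have $\rho\le1$ and $E(2K)=\Vert\boldsymbol\theta_g\Vert^2$. Also $E(K/w|K)\le1$, because $d_g\ge2$. The conditional expectation is therefore at most

$$\min\Big\{\Vert\boldsymbol\theta_g\Vert^2,\ \sup_w2w\rho(w)\Big\}.$$

### S.5.2 A Uniform Bound on the Shrinkage

Let $\mu$ be the posterior density of $\tau$ given the other groups' data. By (2) and Lemma 1(c),

$$-\mu'/\mu\le1+\sum_{j\ne g}\sqrt{2d_j/\pi}\le B\equiv D-1.$$

By MLR comparison with the Exponential density of rate $B$,

$$\frac{\int_0^1\tau\mu(\tau)\,d\tau}{\int_0^1\mu(\tau)\,d\tau}\ge\frac1B-\frac1{e^B-1}\ge\frac1{B+2}=\frac1{D+1}.\tag{S.11}$$

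Write $m(\tau,w)$ to show the dependence on $w$, and let $\bar m(w)\equiv\int m(\tau,w)\mu(\tau)\,d\tau$. Fix $0<\epsilon<1$. By (S.1),

$$m(\tau,w)/m(1,w)=E_1\left[\tau/\{1-(1-\tau^2)\kappa\}\right].$$

For $\tau>1$ this ratio increases with $w$, by MLR. For $\tau\le1$ it decreases with $w$ and lies between $\tau$ and $1/m(1,0)$. Together with (S.11), these facts give

$$\frac{\bar m(\epsilon w)}{\bar m(w)}\le\frac{D+1}{m(1,0)}\;\frac{m(1,\epsilon w)}{m(1,w)}.$$

Let $U(w)\equiv\int_0^1\kappa^{b-1/2}e^{-w\kappa}\,d\kappa$. Then $w^{b+1/2}U(w)$ is increasing. By MLR, $\pi m(1,w)/U(w)$ lies between $1$ and its value $\pi(b+\frac12)m(1,0)$ at $w=0$. Consequently

$$\bar m(\epsilon w)/\bar m(w)\le\tfrac12\pi(d+1)(D+1)\,\epsilon^{-(d+1)/2}\le4dD\,\epsilon^{-(d+1)/2}.$$

Finally, $\bar m$ is log-convex and $\rho=-\bar m'/\bar m$. Hence $(1-\epsilon)w\rho(w)\le\log\{\bar m(\epsilon w)/\bar m(w)\}$. Using $\log(1/\epsilon)\le(1-\epsilon)/\epsilon$,

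$$2w\rho(w)\le\frac{d+1}\epsilon+\frac{2\log(4dD)}{1-\epsilon}.$$

The minimum of the right-hand side over $\epsilon$ is $\{\sqrt{d+1}+\sqrt{2\log(4dD)}\}^2$, which proves Result 5.
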